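\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\| #1\|}
\newcommand{\err}{\operatorname{err}}
\newcommand{\errr}{\operatorname{err}^{\mathrm{rand}}}

\title{\textbf{The Limits of Stable Acceleration in Hilbert Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a gradient method can be if it has to tolerate small relative errors in the gradients. With exact gradients, Nesterov's rate $1/T^2$ is far from optimal when the curvature has fast decaying eigenvalues, as is commonly assumed in learning. We prove that any fixed relative error removes this advantage. For smooth convex objectives with eigenvalue decay $k^{-\gamma}$, however large $\gamma$ is, no algorithm improves on $1/T^2$ by more than logarithmic factors. A lower bound $T^{-2-\varepsilon}$ holds already in dimension $O(\log^6T)$, where exact gradients give almost exponential convergence. When the errors are random and unbiased, we show that the best rate is $T^{-\Theta(\sqrt\gamma)}$, and that in dimension $d$ no method reaches accuracy $\varepsilon$ with a number of gradients polynomial in $d$ and $\log(1/\varepsilon)$. The proofs use a tree of nested convex problems that share the same coordinates and hide each other's gradients.
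\end{abstract}

\section{Introduction}
In large scale learning an iterative solver is judged by the number of gradients it needs to reach the accuracy that the data allow. Speed is only half of the matter, because gradients are rarely exact and faster methods tend to be more sensitive to perturbations. For least squares in Hilbert spaces, Pagliana and Rosasco \cite{PR} described this balance for momentum methods. Their bias decays like $1/T^2$, their variance grows like $T^2/n$, and they reach the optimal accuracy $n^{-1/2}$ after $n^{1/4}$ iterations. That paper ends by asking about other losses and faster eigenvalue decay. Behind these questions is a more basic one: can acceleration be pushed further, and at what cost in stability?

The classical optimality of Nesterov's method \cite{Nes,NY} does not answer this. It rests on functions with about $T$ directions of comparable curvature, and a capacity condition excludes such functions. Faster methods do exist once the eigenvalues decay. Conjugate gradients and deflation exploit the decay for quadratics \cite{AL,Liu}, and cutting plane methods converge exponentially in fixed dimension for every convex function \cite{NY}. So in the regime that matters for learning, the existing theory gives no reason to stop at $1/T^2$.

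In this paper we show that stability is such a reason. We require only that a method tolerate gradients with a relative error $\eta$, where $\eta>0$ is as small as one likes but does not depend on $T$. We prove that no such method improves on the exponent $2$ for smooth convex objectives, under any polynomial eigenvalue decay and even in polylogarithmic dimension. The method may be randomized and may use unlimited memory and computation. We also determine, up to constants in the exponent, what is possible when the relative errors are random and unbiased. Eigenvalue decay then helps, but only through the square root of its exponent. None of this can be seen on least squares, where we show that fast rates survive a fixed relative error.

\section{Learning with (inexact) gradient methods}
Let $\X$ be a separable Hilbert space. Given a loss $\ell(w,z)$, convex in $w\in\X$, and a sample $z_1,\dots,z_n$ from a distribution $\rho$, one minimizes the expected risk $\int\ell(w,z)\,d\rho(z)$ by running a gradient method on the empirical risk. We write $f$ for the objective given to the method.

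Let $A$ be a compact positive operator on $\X$ with eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots$, where $\lambda_k=0$ if $k>\dim\X$. We denote by $\F(A)$ the class of convex differentiable functions that have a minimizer in the unit ball and satisfy
\begin{equation}\label{smooth}
f(w')\le f(w)+\scal{\nabla f(w),w'-w}+\tfrac12\scal{w'-w,A(w'-w)}\qquad\forall w,w'\in\X .
\end{equation}
For linear predictors with a smooth loss, \eqref{smooth} holds with $A$ proportional to the covariance operator, and the usual capacity condition corresponds to $\lambda_k\asymp k^{-\gamma}$ \cite{CDV,PR}. If $A$ is the identity of $\R^d$ we get all $1$-smooth convex functions of $d$ variables with a minimizer in the unit ball. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\subsection{Relative errors}
\begin{definition}[Systematic errors]\label{def1}
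An \emph{$\eta$-oracle} for $f$ is a map $w\mapsto(F(w),G(w))$ such that, for all $w\in\X$,
\[
\norm{G(w)-\nabla f(w)}\le\eta\norm{\nabla f(w)},\qquad |F(w)-f(w)|\le\eta\,(f(w)-\min f).
\]
\end{definition}
The first condition is Polyak's model of relative error \cite{Polyak}. It describes a gradient known to a fixed number of significant digits in norm, or one subject to a biased compression. For $\eta<1$ the vector $-G(w)$ is a descent direction and vanishes only at minimizers, so the errors do not create a floor below which no progress is possible.

\begin{definition}[Random errors]
A \emph{random $\eta$-oracle} answers a query $w$ with a fresh random vector $G$ such that $\E G=\nabla f(w)$ and $\E\norm{G-\nabla f(w)}^2\le\eta^2\norm{\nabla f(w)}^2$.
\end{definition}
This is the strong growth condition, a standard model for stochastic gradients when the data can be interpolated \cite{VBS}.

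A \emph{method} knows $A$, $\eta$ and $T$, makes $T$ adaptive and possibly random queries anywhere in $\X$, and returns a point $\hat w$. Let $\err_T(A,\eta)$ be the infimum of the numbers $\varepsilon$ for which some method has $f(\hat w)-\min f\le\varepsilon$ with probability at least $2/3$, for every $f\in\F(A)$ and every $\eta$-oracle. Define $\errr_T(A,\eta)$ in the same way for random oracles.

\section{Upper bounds for accelerated methods}
We first collect the rates against which the lower bounds should be read. The proofs are in Appendix~\ref{appA}.

\subsection{Exact gradients}
The classical center of gravity method, run on the leading eigenvectors of $A$, gives the following.
\begin{proposition}\label{p:exact}
For all $k,T\ge1$, $\;\err_T(A,0)\le\lambda_{k+1}/2+2e^{-T/(3k)}$.
\end{proposition}
For $\lambda_k=k^{-\gamma}$ this is $O((\log T/T)^\gamma)$. Every polynomial rate is thus available when the decay is fast enough.

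\subsection{Inexact gradients}
Nesterov's exponent can be attained with relative errors larger than any negative power of $T$. We have not tried to optimize the tolerance.
\begin{proposition}\label{p:nest}
If $T\ge16$ and $\eta\le\exp(-20\sqrt{\log T})$, then for every $A$
\[
\err_T(A,\eta)\le T^{-2}\exp\big(C\sqrt{\log T}\log\log T\big).
\]
\end{proposition}
For least squares, eigenvalue decay remains useful at a fixed error level.
\begin{proposition}\label{p:ls}
Let $\eta\le1/60$, $k\ge1$ and $\alpha\in(0,1]$ with $\alpha\ge\lambda_{k+1}$. There is a method that reaches accuracy $33\alpha$ on every quadratic $f\in\F(A)$ with $Ck^2\log(16/\alpha)$ calls to an $\eta$-oracle.
\end{proposition}
For $\lambda_k=k^{-\gamma}$ the resulting rate is $O((\log T/T)^{\gamma/2})$. Finally, random errors can be reduced by averaging.
\begin{proposition}\label{p:rand}
If $T\ge C$, $\eta\le1$ and $\log^{15}T\le k\le T^{1/3}$, then
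\[
\errr_T(A,\eta)\le C\lambda_{k+1}+C\exp\Big(-c\,\frac{\log^2T}{\log k}\Big).
\]
\end{proposition}

\subsection{Comparing the different oracles}
The table combines these bounds with those of the next section, for fixed $\eta>0$, large $T$ and $\log^{15}T\le d\le T^{1/3}$.
\begin{center}
\begin{tabular}{l|c|c}
\textbf{Gradients}&\textbf{Dimension $d$}&\textbf{Decay $\lambda_k=k^{-\gamma}$}\\\hline
Exact&$O(e^{-T/(3d)})$&$O((\log T/T)^\gamma)$\\\hline
Random errors&$\exp(-\Theta(\log^2T/\log d))$&$T^{-\Theta(\sqrt\gamma)}$\\\hline
Systematic errors&$\Omega(T^{-2-\varepsilon})$ for all $\varepsilon>0$&$\Omega(T^{-2}/\operatorname{polylog}T)$\\\hline
\end{tabular}
\end{center}

\section{Lower bounds for accelerated methods}
We begin with a bound valid for every spectrum, sharpen it under a capacity condition, and then turn to random errors.

\subsection{General spectrum}
\begin{theorem}\label{t:basic}
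For all $\eta,\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\eta$ and $\varepsilon$, such that for every $A$ and every $T\ge16$
\[
\err_T(A,\eta)\ \ge\ c\,\frac{\lambda_{\lceil C\log^6T\rceil}}{T^{2+\varepsilon}} .
\]
In particular, in dimension $\lceil C\log^6T\rceil$ every method has error at least $cT^{-2-\varepsilon}$ on some $1$-smooth convex function with a minimizer in the unit ball.
\end{theorem}
With exact gradients, $T$ queries remove the influence of almost $T$ eigenvalues (Proposition~\ref{p:exact}). Theorem~\ref{t:basic} says that with any fixed relative error they remove only polylogarithmically many. Equivalently, in a dimension where accuracy $\delta$ costs $\operatorname{polylog}(1/\delta)$ exact gradients, it costs at least of order $\delta^{-1/(2+\varepsilon)}$ inexact ones. The theorem also covers very fast decay. If $\lambda_k\ge e^{-Ck^\beta}$ with $\beta<1/6$, as for a Gaussian kernel with Gaussian inputs in seven or more variables, the error is at least $T^{-2-o(1)}$.

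We describe the mechanism. Split the coordinates into $p$ blocks. The top block carries a standard hard problem, in which $j$ unknown directions have to be discovered in order. To each direction we attach a problem of the same kind on the next block, with gradients so much larger that an error of relative size $\eta$ can erase the direction from the answer. The direction becomes visible only when its subproblem is solved. Moving along it switches to a new subproblem \emph{on the same coordinates}. With $p$ levels, about $j^p$ queries are needed, while the dimension is polynomial in $j$ and $p$. The smoothness constant grows by a factor $(Cj/\eta)^2$ per level, which gives the exponent $2$ as $j$ grows. The oracle is a fixed map and does not adapt to the method's past queries.

\subsection{More refined result}
Under a capacity condition the levels can have increasing sizes. Then $O(\log\log T)$ levels are enough and the loss $T^\varepsilon$ becomes logarithmic.
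\begin{theorem}\label{t:refined}
Let $\gamma\ge1$ and $\lambda_k\ge k^{-\gamma}$ for all $k$. There is $C_\gamma$, depending only on $\gamma$, such that for all $\eta\in(0,1)$ and $T\ge16$
\[
\err_T(A,\eta)\ \ge\ \frac1{T^2\,(\log T)^{C_\gamma\log(2/\eta)}} .
\]
\end{theorem}
The exponent $2$ is sharp. For $\eta=\exp(-20\sqrt{\log T})$, Theorem~\ref{t:refined} and Proposition~\ref{p:nest} give
\[
\err_T(A,\eta)=T^{-2+o(1)}\qquad\text{for every }\gamma .
\]

To read the theorem in terms of learning, take a loss that does not depend on $z$, so that the empirical and expected risks coincide. A method that tolerates a fixed relative error on all convex losses satisfying \eqref{smooth} then needs $n^{1/4}$ iterations to guarantee excess risk $n^{-1/2}$, and $n^{\gamma/(2\gamma+2)}$ iterations to guarantee $n^{-\gamma/(\gamma+1)}$, up to logarithms. These are the stopping times found in \cite{PR} for momentum methods in the attainable case. We stress that the hard losses are general smooth convex functions. They are not of the form $\phi(\scal{w,x},y)$, and by Proposition~\ref{p:ls} they could not be quadratic for large $\gamma$.

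\subsection{Random errors}
\begin{theorem}\label{t:rand}
If $T\ge C$, $1/T\le\eta\le1$ and $\log^{15}T\le k\le T^{1/3}$, then for every $A$
\[
\errr_T(A,\eta)\ \ge\ \lambda_k\exp\Big(-C\,\frac{\log^2T}{\log k}\Big).
\]
The bound holds already for Gaussian errors.
\end{theorem}
This matches Proposition~\ref{p:rand} up to the constant in the exponent. For $\lambda_k=k^{-\gamma}$ with $\gamma\ge1$, the choice $k=\lfloor T^{1/(3\sqrt\gamma)}\rfloor$ gives, for large $T$,
\[
T^{-C\sqrt\gamma}\le\errr_T(A,\eta)\le T^{-c\sqrt\gamma}.
\]
In dimension $d$, the choice $k=d$ gives the error $\exp(-\Theta(\log^2T/\log d))$. Polynomially many queries in $d$ therefore give only polynomially small error. This rules out a complexity polynomial in $d$ and $\log(1/\varepsilon)$ under the strong growth condition.

\subsection{Related work}
Devolder, Glineur and Nesterov \cite{DGN} showed that fast methods must accumulate additive oracle errors. Their argument, like the classical lower bounds \cite{NY}, is for high dimension. Relative errors go back to \cite{Polyak}, and the tolerance of gradient and momentum methods is analyzed in \cite{LRP,dKGT,Gannot,Vasin}. These works concern given families of methods and dimension-free rates. Lower bounds for erroneous function values are in \cite{SV}. Sensitivity to the sample is a different notion of stability, studied for acceleration in \cite{CJY,PR,AK21,AK22}. On the positive side, spectral decay is exploited with exact oracles in \cite{AL,Liu,KOS}. We know of no earlier lower bound showing that relative gradient errors remove the benefit of low dimension or of spectral decay.

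Our construction borrows several tools. Each node is a soft version of Nemirovski's function \cite{NY}. Smoothing by a Moreau envelope follows \cite{GN}, and the treatment of randomized methods follows \cite{WS,CDHS}. Nested problems that have to be solved repeatedly appear in Blanchard's memory lower bounds for feasibility problems \cite{Blanchard}, where the obstacle is limited storage and no smooth convex objective is needed. The new ingredients here are the convex switch between subproblems and the masking of one level by the next. The upper bounds combine known devices: inexact proximal steps \cite{SLB,LMH}, accuracy certificates \cite{NOR}, and a recursive use of cutting planes in the spirit of \cite{BZJ}.

\section{Conclusion}
For smooth convex objectives, Nesterov's exponent cannot be exceeded by a method that tolerates a fixed relative error, whatever the capacity condition. Random errors leave room for faster rates, of order $T^{-\Theta(\sqrt\gamma)}$. The results are asymptotic, and the constants and the power $\log^6T$ are not optimized. Two questions seem most natural. The first is whether linear predictors with a non-quadratic loss behave like least squares or like general convex functions. The second is the constant in front of $\sqrt\gamma$.

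\appendix
\section{Appendix: upper bounds}\label{appA}
Let $E$ be the span of the first $k$ eigenvectors of $A$, let $\Pi$ be the projection on $E$, and let $w^*$ be a minimizer of $f$ in the unit ball. By \eqref{smooth},
\begin{equation}\label{trunc}
f(\Pi w^*)\le\min f+\lambda_{k+1}/2 .
\end{equation}
We use Gr\"unbaum's inequality \cite{Gru}: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. We call a vector a \emph{$\theta$-gradient} if it approximates the gradient with relative error at most $\theta$.

\subsection{Exact gradients}
\begin{proof}[Proof of Proposition \ref{p:exact}]
On the unit ball of $E$ we have $f-\min f\le2$. After $T$ steps the center of gravity method \cite{NY} finds a point within $2(1-1/e)^{T/k}$ of the minimum over this ball. Now apply \eqref{trunc}.
\end{proof}

\subsection{Reduction to finite dimension and least squares}
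\begin{lemma}\label{l:red}
Let $\alpha\in(0,1]$, $\alpha\ge\lambda_{k+1}$, and let $\varphi(w)=f(w)+\frac\alpha2\norm w^2$ on $E$. The minimizer of $\varphi$ has norm at most $\sqrt2$, and $f-\min f\le\varphi-\min\varphi+\alpha$ on $E$. Let $G$ be a $\theta$-gradient of $f$ at $w\in E$, with $\theta\le1/50$, and put $r=\Pi G+\alpha w$. If
\begin{equation}\label{stop}
\norm r\le\alpha(1+\norm w)/4,
\end{equation}
then $f(w)-\min f\le33\alpha$. Otherwise $r$ is a $20\theta$-gradient of $\varphi$ at $w$.
\end{lemma}
\begin{proof}
By \eqref{trunc}, $\min\varphi\le\min f+\alpha$, which gives the first two claims. Put $a=\norm{\Pi\nabla f(w)}$, $t=\norm{(I-\Pi)\nabla f(w)}$ and $s=\alpha(1+\norm w)$. Convexity and \eqref{trunc} give
\begin{equation}\label{gap}
f(w)-\min f\le a(1+\norm w)+\alpha/2 .
\end{equation}
Applying \eqref{smooth} with $w'=w-(I-\Pi)\nabla f(w)/\alpha$, we get $t^2\le2\alpha(f(w)-\min f)\le(a+s)^2$. Since $a\le\norm{\nabla\varphi(w)}+s$, it follows that
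\[
\norm{r-\nabla\varphi(w)}\le\theta\big(2\norm{\nabla\varphi(w)}+3s\big).
\]
If \eqref{stop} fails, then $s<4\norm r$, and this inequality gives $\norm{r-\nabla\varphi(w)}\le20\theta\norm{\nabla\varphi(w)}$. If \eqref{stop} holds, it gives $\norm{\nabla\varphi(w)}\le s/2$. Strong convexity then yields $\norm w\le\sqrt2+(1+\norm w)/2$, so $\norm w\le4$ and $a\le6.5\alpha$. We conclude by \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ls}]
On $E$ we have $\nabla\varphi(w)=(H_*+\alpha I)w+b_*$, where $(H_*,b_*)$ lies in the convex body $\mathcal C=\{(H,b):0\preceq H\preceq I,\ \norm b\le1\}$ of dimension $k(k+3)/2$. Starting from $\mathcal C$, take the centroid $(H,b)$ of the current body and query $w=-(H+\alpha I)^{-1}b$. Return $w$ if \eqref{stop} holds. Otherwise keep the pairs $(H',b')$ with $\scal{r,(H'+\alpha I)w+b'}\ge0$. This cut passes through the centroid.

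When we cut, $\norm{r-\nabla\varphi(w)}\le\norm r/2$, because $20\eta\le1/3$. Shrink $\mathcal C$ by the factor $\alpha/16$ towards $(H_*,b_*)$. For a pair in this copy, $(H'+\alpha I)w+b'$ is within $\alpha(1+\norm w)/8\le\norm r/2$ of $\nabla\varphi(w)$, so the copy is never cut. By Gr\"unbaum's inequality there are at most $Ck^2\log(16/\alpha)$ cuts.
\end{proof}

\subsection{Nested proximal steps}
\begin{lemma}\label{l:prox}
Let $\varphi$ be convex and $L$-smooth, $b\ge2$ an integer, $L'=L/b^2$ and $0<\theta\le1/(2000b^3)$. Given $y$, let $x^*$ minimize $\Psi(x)=\varphi(x)+\frac{L'}2\norm{x-y}^2$ and put $\varrho=\norm{y-x^*}$. A point $x$ with $\norm{x-x^*}\le100\theta\varrho$ can be computed from $12b\lceil\log_2(1/\theta)\rceil$ $\theta$-gradients of $\varphi$. In dimension $k$ it can also be computed from $Ck\log(1/\theta)$ of them.
\end{lemma}
\begin{proof}
Since $\norm{\nabla\varphi(x^*)}=L'\varrho$, we obtain $\nabla\Psi(x)$ with error at most $\theta(L'\varrho+L\norm{x-x^*})$.

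\emph{First bound.} Run $12b$ steps of Nesterov's method on $\Psi$, with step $1/(2L)$ and momentum $(t-1)/(t+2)$, from a point at distance $r$ from $x^*$. If $\delta$ is the largest gradient error, then \cite[Proposition 2]{SLB} gives
\[
\Psi(x_t)-\Psi(x^*)\le\frac{4L}{(t+1)^2}\Big(r+\frac{t(t+1)\delta}{2L}\Big)^2 .
\]
By strong convexity, $\norm{x_t-x^*}\le3br/(t+1)+24\delta/L'$. The query points are therefore within $9br+72\delta/L'$ of $x^*$, whence $\delta\le2\theta L'\varrho+18\theta b^3L'r$. The last iterate is at distance at most $r/4+24\delta/L'\le r/2+48\theta\varrho$. Start from $y$ and repeat $\lceil\log_2(1/\theta)\rceil$ times.

\emph{Second bound.} Let $G$ be the answer at $y$ and $R=2\norm G/L'$. As $L'\varrho\le\norm{\nabla\varphi(y)}\le2L\varrho$, we have $\varrho\le R\le8b^2\varrho$, and we may assume $R>0$. Run the center of gravity method on the ball $B(y,2R)$, cutting at the centroids $x_t$ with the inexact gradients $r_t$ of $\Psi$, and stop if some $r_t$ vanishes. Note that $\norm{r_t}\le7LR$. Otherwise, after $Ck\log(1/\theta)$ steps the remaining set contains no ball of radius $\theta^2R/(448b^6)$. In both cases, every $z\in B(y,R)$ has $\scal{r_t,x_t-z}\le L'\theta^2\varrho^2$ for some $t$.

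Let $\pi$ be a probability vector minimizing $\max_{z\in B(y,R)}\sum_t\pi_t\scal{r_t,x_t-z}$. By the minimax theorem the value is at most $L'\theta^2\varrho^2$. With $d_t=\norm{x_t-x^*}$, strong convexity gives $\scal{r_t,x_t-x^*}\ge L'(d_t^2/2-\theta\varrho d_t)$. Hence $\sum_t\pi_td_t\le3\theta\varrho$, and we return $\sum_t\pi_tx_t$.
\end{proof}

\begin{lemma}\label{l:nest}
Let $\varphi$ be convex and $L$-smooth with a minimizer of norm at most $R$, and let $100^m\theta b^3\le1/2000$. Let $N_0$ be either number of calls in Lemma~\ref{l:prox}. Then $2N_0^m$ $\theta$-gradients suffice to reach accuracy $5LR^2(2/b^2)^m$.
\end{lemma}
\begin{proof}
Put $\varphi_0=\varphi$, $L_i=Lb^{-2i}$ and $\varphi_i(y)=\min_x\{\varphi_{i-1}(x)+\frac{L_i}2\norm{x-y}^2\}$. Each $\varphi_i$ is convex and $L_i$-smooth, has the same minimizers as $\varphi$, and satisfies $\nabla\varphi_i(y)=L_i(y-x^*)=\nabla\varphi_{i-1}(x^*)$. By Lemma~\ref{l:prox} and induction, a $100^i\theta$-gradient of $\varphi_i$ costs at most $N_0^i$ calls.

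Let $y_m=0$ and let $y_{i-1}$ be the point returned by Lemma~\ref{l:prox} for $\varphi_{i-1}$ and $y_i$. Then $\norm{\nabla\varphi_{i-1}(y_{i-1})}\le2\norm{\nabla\varphi_i(y_i)}$ and $\norm{y_{i-1}-y_i}\le2\norm{\nabla\varphi_i(y_i)}/L_i$. Since $\norm{\nabla\varphi_m(0)}\le L_mR$, we get $\norm{\nabla\varphi(y_0)}\le2^mL_mR$ and $\norm{y_0}\le4R$. Convexity concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:nest}]
Apply Lemma~\ref{l:nest} to $f$ with $\theta=\exp(-20\sqrt{\log T})$, $b=\lceil\exp\sqrt{\log T}\rceil$, the first value of $N_0$, and $m=\lfloor\log(T/2)/\log N_0\rfloor$. Since $m\le\sqrt{\log T}$, the condition on $\theta$ holds. Since $N_0\le Cb\sqrt{\log T}$, we have $b^m\ge\frac T{2N_0}(C\sqrt{\log T})^{-m}$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rand}]
Let $\theta=T^{-1/8}$. By Chebyshev's inequality, the mean of $\lceil36/\theta^2\rceil$ answers is a $\theta/3$-gradient with probability at least $3/4$. Form $C\log T$ such means and select the one that is the center of the smallest ball containing a majority of them. It is a $\theta$-gradient with probability at least $1-1/T$.

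Now apply Lemma~\ref{l:nest} to the function $\varphi$ of Lemma~\ref{l:red}, with relative error $20\theta$, stopping as soon as \eqref{stop} holds. Take $N_0=\lceil Ck\log T\rceil$, $m=\lfloor\log T/(2\log N_0)\rfloor$, $b=\lfloor T^{1/50}\rfloor$ and $\alpha=\max(\lambda_{k+1},b^{-m})$. For large $T$ we have $m\ge c\log T/\log k$ and $100^m=T^{o(1)}$, so the lemma applies. It uses at most $2\sqrt T$ gradients, each costing $CT^{1/4}\log T$ queries. With probability at least $2/3$ they are all accurate, and the error is then at most $C(\lambda_{k+1}+b^{-m})$.
\end{proof}

\section{Appendix: lower bounds via nested problems}
\subsection{Mathematical setting}
Fix integers $p\ge1$ and $2\le j_1\le\dots\le j_p$, and a number $\Lambda$ larger than a suitable absolute constant. Put
\[
J_0=1,\qquad J_i=j_1\cdots j_i,\qquad J=J_p,\qquad M=\log(4J^2\Lambda^p).
\]
Theorems~\ref{t:basic} and~\ref{t:refined} are special cases of the following result.

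\begin{theorem}\label{t:gen}
There is an absolute constant $C$ such that the following holds. Let $\eta\in(0,1)$, $\Lambda=C/\eta$ and $B=CM^6\Lambda^2$, and assume $j_{i+1}\le j_i^2$ for $i<p$. Then for all $T<J$
\[
\err_T(A,\eta)\ge\frac1{B(3\Lambda)^{2p}J^2}\ \min_{1\le i\le p}\ \frac{J_{i-1}^2}{j_i}\,\lambda_{\lceil Bj_i^5\rceil}.
\]
\end{theorem}

The objects below are shared by the proofs of Theorems~\ref{t:gen} and~\ref{t:rand}. They depend on thresholds $\zeta_i\in(0,1)$, curvatures $L_i>0$, and radii with $R_p=1/2$ and $R_{i-1}\le R_i/2$, all to be chosen later.

\paragraph{The tree.} The root has height $p+1$, every node of height $i+1$ has $j_i$ ordered children, and the leaves have height $1$. Let $\mathcal T_i$ be the set of nodes of height $i$. The number $N$ of non-root nodes satisfies $J\le N\le2J$.

\paragraph{The blocks.} Put
\[
q_i=\lceil4M/\zeta_i\rceil,\qquad D_i=\lceil6j_iq_i/\zeta_i\rceil\le40j_iM/\zeta_i^2,\qquad d_i=D_1+\dots+D_i .
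\]
Split the first $d_p$ coordinates of $w$ in the eigenbasis of $A$ into consecutive blocks $w_i\in\R^{D_i}$. (If $\dim\X<d_p$ the bounds to be proved are trivial.) With $\rho_i=R_i/\sqrt{j_iq_i}$, let
\[
K_i=\Big\{x\in[0,\rho_i]^{D_i}:\ \sum_lx_l\le\rho_ij_iq_i\Big\},\qquad K=K_1\times\dots\times K_p .
\]
Points of $K_i$ have norm at most $R_i$, so $K$ lies in the unit ball. We write $\Pi_i$ for the projection on $K_i$ and $\bar w=(\Pi_iw_i)_i$.

Each $\mu\in\mathcal T_i$, $i\le p$, receives an independent uniformly random set $S_\mu$ of $q_i$ coordinates of block $i$. All nodes of one height use the same block. Put
\[
e_\mu=\mathbf 1_{S_\mu}/\sqrt{q_i},\qquad u_\mu(w)=\sqrt{j_i}\,\scal{e_\mu,w_i}/R_i .
\]
Thus $u_\mu(w)$ is the mean of $w_i/\rho_i$ over $S_\mu$, and it lies in $[0,1]$ on $K$. For $\nu\in\mathcal T_{i+1}$, let $z_\nu\in K_i$ be $\rho_i$ times the indicator of the union of the sets of its children. If $w_i=z_\nu$, all children of $\nu$ have $u_\mu(w)=1$.

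\paragraph{The node map.} For $u,H\in\R^j$ and $1\le m\le j$ define
\[
P_m=e^{M(8j-4m-16ju_m)},\qquad Q_m=e^{M(8j-4m-32ju_m+H_m)},\qquad Z=1+\sum_m(P_m+Q_m),
\]
\[
\Phi(u,H)=\frac{\log Z}{8jM},\qquad a_m=\frac{P_m+2Q_m}Z,\qquad b_m=\frac{Q_m}Z .
\]
The function $\Phi$ is convex, with $\partial_{u_m}\Phi=-2a_m$ and $\partial_{H_m}\Phi=b_m/(8j)\ge0$. For $j\le J$, $u\ge0$ and $H\in[0,1]^j$ we have $0\le\Phi\le1$ and
\begin{equation}\label{values}
\Phi\le\frac1{8j}\ \text{ if all }u_m\ge\frac12,\qquad\Phi\ge\frac{4j-1}{8j}\ \text{ if some }u_m\le\frac1{16j}.
\end{equation}
Moreover, if the arguments change with $32j|\Delta u_m|+|\Delta H_m|\le\xi$ for all $m$, then
\begin{equation}\label{pert}
|\Delta\Phi|\le\xi/(8j),\qquad|\Delta\log a_m|\le2M\xi,\qquad|\Delta\log b_m|\le2M\xi .
\end{equation}

\paragraph{Tables and weights.} A \emph{table} assigns numbers $\bar u_\mu\ge0$ and $\bar H_\mu\in[0,1]$ to the non-root nodes. Applying the formulas above to each family of siblings gives $a_\mu$ and $b_\mu$. If $\nu$ is the parent of $\mu$, put
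\[
W_{\rm root}=1,\qquad W_\mu=W_\nu b_\mu,\qquad\omega_\mu=W_\nu a_\mu,\qquad\Omega_i=\sum_{\mu\in\mathcal T_i}\omega_\mu,\qquad\Omega_0=0 .
\]
Then $\sum_{\mu\in\mathcal T_i}W_\mu\le1$ and $\Omega_i\le2$. The table is \emph{unsolved} if $\bar u_\mu=0$ for some child $\mu$ of the root. A node $\mu$ is \emph{hidden} if
\[
\bar u_\mu=0\qquad\text{and}\qquad\omega_\mu\le e^{-M}+6\sum_{\mu'\text{ child of }\mu}\omega_{\mu'} .
\]

\paragraph{The objective.} Given a continuously differentiable $h$ that is convex on $K$, let
\begin{equation}\label{env}
f(w)=\min_{v\in K}\Big\{h(v)+\sum_i\frac{L_i}2\norm{w_i-v_i}^2\Big\}.
\end{equation}
This Moreau envelope is convex and differentiable, and it is minimized at any minimizer of $h$ on $K$. The point $v=v(w)$ attaining \eqref{env} satisfies
\begin{equation}\label{opt}
v_i=\Pi_i\big(w_i-\nabla_ih(v)/L_i\big),\qquad\nabla_if(w)=L_i(w_i-v_i).
\end{equation}
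Using this $v$ in the definition of $f(w')$ shows that $f$ times $\min_i\lambda_{d_i}/L_i$ belongs to $\F(A)$. Such a rescaling does not affect relative errors. Since $\Pi_i$ is nonexpansive,
\begin{equation}\label{disp}
|u_\mu(v)-u_\mu(\bar w)|\le\sqrt{j_i}\,\norm{\nabla_ih(v)}/(R_iL_i)\qquad(\mu\in\mathcal T_i).
\end{equation}

\subsection{Lemmas for Theorems \ref{t:rand} and \ref{t:gen}}
The first lemma says that only one subproblem per height is switched on, and identifies the hidden nodes.
\begin{lemma}\label{l:w}
Every table has the following properties.
\begin{enumerate}
\item[(a)] At each height at most one node has $W_\nu>e^{-M}$.
\item[(b)] If $\bar u_\mu\ge1/2$, then $\omega_\mu\le e^{-M}$.
\item[(c)] If $\bar u_\mu=0$, then every later sibling of $\mu$, and every descendant of such a sibling, has $\omega\le e^{-M}$.
\item[(d)] If $\bar u$ vanishes at $\mu$ and at one of its children, then $\mu$ is hidden. If the table is unsolved, then $\Omega_p\ge1/2$.
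\end{enumerate}
\end{lemma}
\begin{proof}
(a) For siblings in positions $m<m'$,
\[
b_mb_{m'}\le Q_mQ_{m'}/P_m^2=e^{M(\bar H_m+\bar H_{m'}-4(m'-m)-32j\bar u_{m'})}\le e^{-2M}.
\]
The paths from the root to two distinct nodes of equal height pass through distinct siblings, so $W_\nu W_{\nu'}\le e^{-2M}$.

(b) Here $P_m,Q_m\le e^{-4M}$ and $Z\ge1$.

(c) If $\bar u_m=0$ and $m'>m$, then $P_{m'},Q_{m'}\le e^{-3M}P_m$. Hence $a_{m'}\le3e^{-3M}$ and $b_{m'}\le e^{-3M}$. For descendants, use $a\le2$ and $b\le1$.

(d) If $\bar u_\mu=0$ then $P\le Q$ at $\mu$, so $\omega_\mu\le3W_\mu$. In a family of siblings containing a node with $\bar u=0$ we have $Z\ge2$, so $\sum_ma_m\ge1-1/Z\ge1/2$. Both claims follow.
\end{proof}

The second lemma shows that erasing the hidden nodes causes a small relative error. The main point is that the constraint in \eqref{env} cannot cancel the gradient that masks them.
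\begin{lemma}\label{l:mask}
Let $\sigma_i>0$ satisfy $\sigma_{i-1}=\Lambda\sqrt{j_i}\,\sigma_i$. Fix $w$, let $v=v(w)$, and take an unsolved table with $u_\mu(v)\le\bar u_\mu+1/4$ for all $\mu$. Suppose that for every $i$
\[
\nabla_ih(v)=-2\sigma_i\sqrt{j_i}\sum_{\mu\in\mathcal T_i}\kappa_\mu e_\mu,\qquad\omega_\mu/4\le\kappa_\mu\le20\omega_\mu,
\]
and that some numbers $\bar\kappa_\mu$ satisfy, for an absolute constant $C_0$,
\begin{equation}\label{coef}
\sum_{\mu\in\mathcal T_i}|\kappa_\mu-\bar\kappa_\mu|\le C_0\Big(\frac{\Omega_i}{\Lambda\sqrt{j_i}}+\sum_{\mu\in\mathcal T_i\text{ hidden}}\omega_\mu\Big).
\end{equation}
Define $G$ to be zero outside the blocks, and
\begin{equation}\label{G}
\bar g_i=-2\sigma_i\sqrt{j_i}\sum_{\mu\in\mathcal T_i}\bar\kappa_\mu e_\mu,\qquad G_i=L_i\big(w_i-\Pi_i(w_i-\bar g_i/L_i)\big).
\end{equation}
Then $\norm{G-\nabla f(w)}\le(C/\Lambda)\norm{\nabla f(w)}$.
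\end{lemma}
\begin{proof}
Let $\delta=Ne^{-M}\le1/(2J\Lambda^p)$. Since $\sum_i\sigma_i\sqrt{j_i}\le2\sigma_1\sqrt{j_1}=2\sigma_p\Lambda^{p-1}\sqrt J$,
\begin{equation}\label{negl}
\delta\sum_i\sigma_i\sqrt{j_i}\le\sigma_p/\Lambda .
\end{equation}

\emph{The gradient is large.} Fix $i$, let $\nu\in\mathcal T_{i+1}$ maximize $W_\nu$, and let $z$ be $v$ with block $i$ replaced by $z_\nu$. By \eqref{opt}, $\nabla_if(w)-\nabla_ih(v)$ lies in the normal cone of $K_i$ at $v_i$. Therefore
\[
\scal{\nabla_if(w),v_i-z_\nu}\ge\scal{\nabla_ih(v),v_i-z_\nu}=2\sigma_iR_i\sum_{\mu\in\mathcal T_i}\kappa_\mu\big(u_\mu(z)-u_\mu(v)\big).
\]
A child of $\nu$ with $\bar u_\mu<1/2$ contributes at least $\kappa_\mu/4\ge\omega_\mu/16$ to the sum. Every other node has $\omega_\mu\le2e^{-M}$ by Lemma~\ref{l:w}(a),(b), and contributes at least $-20\omega_\mu\ge\omega_\mu/16-41e^{-M}$. As $\norm{v_i-z_\nu}\le2R_i$,
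\[
\norm{\nabla_if(w)}\ge\sigma_i(\Omega_i/16-41\delta).
\]
For $i=p$, Lemma~\ref{l:w}(d) gives $\sigma_p\le64\norm{\nabla f(w)}$, since $\Lambda$ is large. Together with \eqref{negl} we obtain
\begin{equation}\label{large}
\Big(\sum_i\sigma_i^2\Omega_i^2\Big)^{1/2}+\sigma_p\le C\norm{\nabla f(w)} .
\end{equation}

\emph{The error is small.} By definition, the hidden nodes of height $i$ have total weight at most $\delta+6\Omega_{i-1}$. By \eqref{opt}, \eqref{coef} and nonexpansiveness of $\Pi_i$,
\[
\norm{G_i-\nabla_if(w)}\le\norm{\bar g_i-\nabla_ih(v)}\le2C_0\Big(\frac{\sigma_i\Omega_i}\Lambda+\frac{6\sigma_{i-1}\Omega_{i-1}}\Lambda+\delta\sigma_i\sqrt{j_i}\Big),
\]
where the middle term is absent for $i=1$. Take the Euclidean norm over $i$ and use \eqref{negl} and \eqref{large}.
\end{proof}

The last lemma shows that an oracle which ignores hidden nodes reveals one set per query.
\begin{lemma}\label{l:chain}
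Suppose that each $w$ is assigned a table in which $\bar u_\mu$ is a fixed function of $u_\mu(\bar w)$, vanishing when $u_\mu(\bar w)\le\zeta_i$ $(\mu\in\mathcal T_i)$, and $\bar H$ is a fixed function of $\bar u$. Suppose that, whenever this table is unsolved, the answer at $w$ is computed from $w$, $\bar u$ and the sets $S_\mu$ of the nodes that are not hidden. Then for every method with $T<J$ queries there is a choice of the sets for which the table of the output is unsolved with probability at least $3/4$.
\end{lemma}
\begin{proof}
List the non-root nodes $\mu_1,\dots,\mu_N$ in post-order: the subtrees of siblings come in their given order, and each node comes right after its descendants. Then $\mu_N$ is a child of the root. Consider a table in which $\bar u$ vanishes at $\mu_t,\dots,\mu_N$. It is unsolved, and we claim that $\mu_{t+1},\dots,\mu_N$ are hidden. Such a node may be an ancestor of $\mu_t$, and then Lemma~\ref{l:w}(d) applies. Otherwise it lies in the subtree of a later sibling of $\mu_t$ or of an ancestor of $\mu_t$, and Lemma~\ref{l:w}(c) applies.

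Run the method in a simulation where the $t$-th answer is computed after setting $\bar u=0$ at $\mu_t,\dots,\mu_N$. This answer uses only $S_{\mu_1},\dots,S_{\mu_t}$. Let $w^1,\dots,w^T$ be the queries and $w^{T+1}$ the output, and note that $T+1\le N$. Then $w^t$ is independent of $S_{\mu_t},\dots,S_{\mu_N}$.

Condition on $w^t$ and let $\mu\in\mathcal T_i$ be one of these nodes. The variable $Y=q_iu_\mu(\bar w^t)$ is a sum of $q_i$ numbers in $[0,1]$ sampled without replacement, with $\E Y\le j_iq_i^2/D_i\le q_i\zeta_i/6$. Its exponential moments are at most those for sampling with replacement \cite[Theorem 4]{Hoe}, so $\E4^Y\le e^{3\E Y}$. By Markov's inequality,
\[
\mathbb P\big(u_\mu(\bar w^t)>\zeta_i\big)\le2^{-q_i\zeta_i}\le e^{-2M}.
\]
There are at most $JN\le2J^2$ pairs $(t,\mu)$, so with probability at least $3/4$ none of these events occurs. In that case the simulation coincides with the true run, by induction on $t$, and the table of the output is unsolved. Averaging over the sets gives a fixed choice with the same guarantee.
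\end{proof}

\subsection{Proof of Theorem \ref{t:gen}}
\emph{The function.} Put $H_\mu=0$ at the leaves and, at any other node $\nu$,
\begin{equation}\label{rec}
H_\nu=\Phi\big((u_\mu)_\mu,(H_\mu)_\mu\big),
\end{equation}
where $\mu$ runs over the children of $\nu$. Let $h=H_{\rm root}$. By induction each $H_\nu$ is convex in $w$ and takes values in $[0,1]$ on $K$. Choose
\[
\zeta=\frac1{300pM\Lambda},\qquad\zeta_i=\frac\zeta{j_i^2},\qquad V_i=\prod_{k>i}\frac1{8j_k},
\]
\[
R_{i-1}=\frac{R_i}{8\Lambda j_i^{3/2}},\qquad\sigma_i=\frac{V_i}{R_i},\qquad L_i=\frac{4j_i\sigma_i}{\zeta_iR_i}.
\]
Then $\sigma_{i-1}=\Lambda\sqrt{j_i}\sigma_i$. Given $w$, let $\kappa_\mu$ be the weight $\omega_\mu$ of the table $(u_\mu(v),H_\mu(v))$, where $v=v(w)$. The chain rule gives $\partial h/\partial u_\mu=-2V_i\kappa_\mu$ for $\mu\in\mathcal T_i$, so $\nabla_ih(v)$ has the form required in Lemma~\ref{l:mask}. In particular $\norm{\nabla_ih(v)}\le4\sigma_i\sqrt{j_i}$, and \eqref{disp} gives $|u_\mu(v)-u_\mu(\bar w)|\le\zeta_i$.

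\medskip\noindent
\emph{The oracle.} Let $\bar u_\mu=(u_\mu(\bar w)-\zeta_i)_+$ and compute $\bar H$ from $\bar u$ by \eqref{rec}. From now on $\omega_\mu$ refers to this table. If it is not unsolved, the oracle answers exactly. If it is unsolved, put $\bar\kappa_\mu=0$ at hidden nodes and $\bar\kappa_\mu=\omega_\mu$ elsewhere, and return the vector $G$ of \eqref{G} together with
\[
F=\bar H_{\rm root}+\sum_i\frac{L_i}2\norm{w_i-\bar w_i}^2 .
\]
This oracle satisfies the hypotheses of Lemma~\ref{l:chain}. We check that it is an $\eta$-oracle. Assume that the table of $w$ is unsolved.

\medskip\noindent
\emph{Accuracy of $G$.} We have $|u_\mu(v)-\bar u_\mu|\le2\zeta_i$. Let $\xi_i$ be the maximum over $\mu\in\mathcal T_i$ of $32j_i|u_\mu(v)-\bar u_\mu|+|H_\mu(v)-\bar H_\mu|$. By \eqref{pert},
\[
\xi_1\le\frac{64\zeta}{j_1},\qquad\xi_i\le\frac{64\zeta}{j_i}+\frac{\xi_{i-1}}{8j_{i-1}} .
\]
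Induction gives $\xi_i\le64\zeta$. Substituting this back and using $j_{i-1}\ge\sqrt{j_i}$ gives $\xi_i\le72\zeta/\sqrt{j_i}$. The weight of $\mu\in\mathcal T_i$ has one factor for each height $k\ge i$, and $j_k\ge j_i$. Hence $|\log(\kappa_\mu/\omega_\mu)|\le144pM\zeta/\sqrt{j_i}$ by \eqref{pert}, and so
\[
|\kappa_\mu-\omega_\mu|\le\frac{\omega_\mu}{\Lambda\sqrt{j_i}} .
\]
Lemma~\ref{l:mask} applies with $C_0=1$. Since $\Lambda=C/\eta$, the relative error of $G$ is at most $\eta$.

\medskip\noindent
\emph{The gap, and accuracy of $F$.} Some child of the root has $u_\mu(v)\le2\zeta_p\le1/(16j_p)$. Compare $v$ with a point of $K$ whose last block is $z_{\rm root}$. By \eqref{values},
\begin{equation}\label{quarter}
f(w)-\min f\ge h(v)-\min_Kh\ge\frac{4j_p-2}{8j_p}\ge\frac14 .
\end{equation}
The quantity $f(w)-\sum_i\frac{L_i}2\norm{w_i-\bar w_i}^2$ lies between $h(v)$ and $h(\bar w)$. The estimate of $\xi_p$ applies to $\bar w$ as well as to $v$, so both values are within $64\zeta/(8j_p)\le4\zeta$ of $\bar H_{\rm root}$. Thus $|F-f(w)|\le4\zeta\le\eta/4\le\eta(f(w)-\min f)$.

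\medskip\noindent
\emph{Conclusion.} Lemma~\ref{l:chain}, \eqref{quarter} and rescaling give $\err_T(A,\eta)\ge\frac14\min_i\lambda_{d_i}/L_i$. From the definitions,
\[
L_i=\frac{16j_i^3}\zeta\prod_{k>i}8\Lambda^2j_k^2\le\frac{(3\Lambda)^{2p}J^2}\zeta\cdot\frac{j_i}{J_{i-1}^2},\qquad d_i\le\frac{40pMj_i^5}{\zeta^2}.
\]
Since $p\le M$, we have $4/\zeta\le B$ and $d_i\le Bj_i^5$. This proves the theorem.\qed

\subsection{Proof of Theorems \ref{t:basic} and \ref{t:refined}}
\begin{proof}[Proof of Theorem \ref{t:basic}]
Here constants may depend on $\eta$ and $\varepsilon$. Take all $j_i$ equal to $j=\lceil(3\Lambda)^{4/\varepsilon}\rceil$, and $p=\lfloor\log_jT\rfloor+1$. Then $T<J\le jT$, $M\le C\log T$, $B\le C\log^6T$ and $(3\Lambda)^{2p}\le CT^{\varepsilon/2}$. Insert these bounds in Theorem~\ref{t:gen}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:refined}]
Put
\[
\beta=\frac1{3\gamma+1},\qquad p=\Big\lceil\frac{\log\log T}\beta\Big\rceil,\qquad y_i=T^{\beta(1-\beta)^{p-i}},\qquad j_i=\lceil3y_i\rceil .
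\]
Then $3y_i\le j_i\le4y_i$ and $j_i\le j_{i+1}\le4y_i^2\le j_i^2$. Moreover
\[
y_1\cdots y_i=T^{(1-\beta)^{p-i}-(1-\beta)^p},\qquad T^{(1-\beta)^p}\le e .
\]
Hence $T<J\le4^pT$ and $J_{i-1}\ge y_i^{3\gamma}/e$. Since $5\gamma+1\le6\gamma$, the minimum in Theorem~\ref{t:gen} is at least $(2B)^{-\gamma}4^{-6\gamma}e^{-2}$. So, for some $c_\gamma>0$,
\[
\err_T(A,\eta)\ge c_\gamma B^{-1-\gamma}(12\Lambda)^{-2p}\,T^{-2}.
\]
Finally $p\le5\gamma\log\log T$, $M\le C\gamma\log\Lambda\,\log T$ and $\log\Lambda\le C\log(2/\eta)$. As $\log T\ge e$, the factor in front of $T^{-2}$ is at least $(\log T)^{-C_\gamma\log(2/\eta)}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:rand}}
Gaussian noise conceals a systematic error of relative size $\theta=T^{-2}$ for $T$ queries. The previous construction cannot be used at this precision, because its dimension grows like $\theta^{-2}$. We modify it so that the switches between subproblems do not react at all to small values of $u_\mu$. Only gradients are returned in this subsection, and $T$ is large.

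\medskip\noindent
\emph{Parameters.} Take all $j_i$ equal to $j=\lfloor k^{1/6}\rfloor$, $p=\lfloor\log_jT\rfloor+1$ and $\Lambda=C/\theta$. Put
\[
\zeta_i=\zeta=\frac1{2000jM},\qquad\tau=\frac\zeta{\Lambda pj},\qquad V_i=\tau\Big(\frac\tau{8j}\Big)^{p-i},
\]
\[
R_{i-1}=\frac{\tau R_i}{8\Lambda j^{3/2}},\qquad\sigma_i=\frac{V_i}{R_i},\qquad L_i=\frac{20j\sigma_i}{\tau R_i}.
\]
Again $\sigma_{i-1}=\Lambda\sqrt j\sigma_i$ and $T<J$. We have $p\le C\log T/\log k$ and $M\le C\log^2T$, so
\begin{equation}\label{sizes}
d_p\le Cpj^3M^3\le C\sqrt k\log^7T\le k,\qquad\tau\ge T^{-C},\qquad L_i\le T^{Cp}.
\end{equation}

\medskip\noindent
\emph{The function.} Let $\psi$ be a $C^2$ function with $\psi=0$ on $(-\infty,\zeta]$, $\psi>0$ on $(\zeta,\infty)$, $\psi'=1$ on $[2\zeta,\infty)$ and $0\le\psi''\le2/\zeta$. Let $\chi(u)=4u-3\psi(u)$. For $u\ge0$,
\[
0\le u-\psi(u)\le2\zeta,\qquad0\le\chi(u)-\psi(u)\le8\zeta,\qquad\psi'(u)\in[0,1],\qquad\chi'(u)\in[1,4].
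\]
Put $H_\mu=0$ at the leaves, replace \eqref{rec} by
\[
H_\nu=\tau\Big[\Phi\big((\chi(u_\mu))_\mu,0\big)+\Phi\big((\psi(u_\mu))_\mu,(H_\mu)_\mu\big)\Big],
\]
and let $h=H_{\rm root}$. On $K$ all these values lie in $[0,2\tau]$. Let $\tilde a_\mu$ denote the weights of the first copy of $\Phi$, and $a_\mu,b_\mu,W_\mu$ those of the second. By \eqref{pert} and the choice of $\zeta$, we have $a_\mu/2\le\tilde a_\mu\le2a_\mu$ on $K$.

We check by induction that $H_\nu$ is convex on $K$. Along a segment in $K$, the second derivative of $H_\nu/\tau$ consists of the nonnegative Hessian terms of $\Phi$, the nonnegative terms $b_\mu\ddot H_\mu/(8j)$, and
\[
\sum_\mu(6\tilde a_\mu-2a_\mu)\,\psi''(u_\mu)\,\dot u_\mu^2\ge0 .
\]
By the chain rule, $\nabla_ih(v)$ has the form required in Lemma~\ref{l:mask}, with
\begin{equation}\label{kappa}
\kappa_\mu=W_\nu\big(\tilde a_\mu\chi'(u_\mu)+a_\mu\psi'(u_\mu)\big),
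\end{equation}
where $\nu$ is the parent of $\mu$ and everything is evaluated at $v$. These coefficients sum to at most $10$ at each height, so \eqref{disp} gives $|u_\mu(v)-u_\mu(\bar w)|\le\tau$.

\medskip\noindent
\emph{The systematic oracle.} Use the table $\bar u_\mu=\psi(u_\mu(\bar w))$, $\bar H_\mu=0$, with weights $\omega_\mu$. Note that $u_\mu(v)\le\bar u_\mu+1/4$. Answer exactly if the table is not unsolved. Otherwise let $\kappa^\circ_\mu$ be \eqref{kappa} evaluated with $u_\mu(\bar w)$ in place of $u_\mu(v)$ and with all $H_\mu$ set to zero. Then $\omega_\mu/2\le\kappa^\circ_\mu\le9\omega_\mu$. In this substitution each $u_\mu$ moves by at most $\tau$ and each $H_\mu$ by at most $2\tau$. By \eqref{pert} and $\psi''\le2/\zeta$,
\[
|\kappa_\mu-\kappa^\circ_\mu|\le C(pMj\tau+\tau/\zeta)\,\omega_\mu\le\frac{C\omega_\mu}{\Lambda j}.
\]
In particular $\omega_\mu/4\le\kappa_\mu\le20\omega_\mu$.

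Put $\bar\kappa_\mu=0$ at hidden nodes. At the other nodes let $\bar\kappa_\mu$ be $\kappa_\mu^\circ$ recomputed after replacing $u_{\mu'}(\bar w)$ by $0$ at every hidden node $\mu'$. Return the vector $G$ of \eqref{G}. This answer satisfies the hypotheses of Lemma~\ref{l:chain}.

Hidden nodes have $u_{\mu'}(\bar w)\le\zeta$, so the replacement leaves the second copy of $\Phi$, and hence every $W_\nu$, unchanged. In the first copy it multiplies $P$ and $Q$ of hidden nodes by factors in $[1,2]$. Within a family of siblings, $Z$ therefore grows by a relative amount at most $\sum_{\mu'\text{ hidden}}\tilde a_{\mu'}$, and the other weights $\tilde a_\mu$ decrease by at most this relative amount. Since $\sum_\mu\tilde a_\mu\le2$, $\chi'\le4$ and $W_\nu\tilde a_{\mu'}\le2\omega_{\mu'}$,
\[
\sum_{\mu\in\mathcal T_i}|\kappa^\circ_\mu-\bar\kappa_\mu|\le(9+16)\sum_{\mu\in\mathcal T_i\text{ hidden}}\omega_\mu .
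\]
So \eqref{coef} holds, and by Lemma~\ref{l:mask} the vector $G(w)$ is a $\theta$-gradient at every $w$.

If the table of $w$ is unsolved, some child of the root has $\psi(u_\mu(v))\le\tau$. Then \eqref{values} gives $h(v)\ge\tau(4j-1)/(8j)$, while $\min_Kh\le2\tau/(8j)$. Hence $f(w)-\min f\ge\tau/4$. By Lemma~\ref{l:chain}, \eqref{sizes} and rescaling, every method using $G$ has, on some $f\in\F(A)$ of this form, error at least $\lambda_kT^{-Cp}$ with probability at least $3/4$.

\medskip\noindent
\emph{From systematic to random errors.} Let $d=d_p$ and let $g$ be a standard Gaussian vector on the first $d$ coordinates, drawn afresh at each query. Compare the answers
\[
\nabla f(w)+\frac{\eta\norm{\nabla f(w)}}{\sqrt d}\,g\qquad\text{and}\qquad G(w)+\frac{\eta\norm{G(w)}}{\sqrt d}\,g .
\]
The first is a random $\eta$-oracle. A method run with the second is a randomized method using $G$, so the bound just proved applies to it. The two answers coincide if $\nabla f(w)=0$. Otherwise, with $r=\norm{G(w)}^2/\norm{\nabla f(w)}^2$, the Kullback--Leibler divergence of the second from the first is at most
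\[
\frac{d\theta^2}{2\eta^2}+\frac d2(r-1-\log r)\le\frac{Cd\theta^2}{\eta^2}.
\]
By the chain rule the divergence between the two complete runs is at most $CTd\theta^2/\eta^2\le CT^{-2/3}$. By Pinsker's inequality their total variation distance is at most $1/4$. With the random oracle, the error is therefore at least $\lambda_kT^{-Cp}\ge\lambda_k\exp(-C\log^2T/\log k)$ with probability at least $1/2$.\qed

\end{document}
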